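# A Feasibility Pump for Convex MINLPs with a Randomly Planted Interior Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many nonlinear programs (NLPs) must be solved to find a feasible solution of a mixed integer nonlinear program with a convex region. In the worst case this number is exponential in the number of integer variables. We give a variant of the Feasibility Pump that needs only quasi-polynomially many, with high probability, when a solution is planted at random. The projection of the region onto the integer variables may be any convex body with known inner and outer balls. It is placed so that a uniformly random point of the body, shrunk by a fixed factor $1-\varepsilon$, is integer. The algorithm also solves mixed integer linear programs of quasi-polynomial size. We prove that the margin $\varepsilon$ cannot be removed, and that planting cannot be replaced by a uniform random shift. We also give an application to Minkowski's convex body theorem.

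## 1 Introduction

The Feasibility Pump of Fischetti, Glover and Lodi [9] was extended to Mixed Integer NonLinear Programs by Bonami, Cornuéjols, Lodi and Margot [6]. Their algorithm alternates between nonlinear programs and mixed integer linear programs (MILPs) to find a solution of

$$(MINLP)\quad\begin{cases} g(x,y)\le b\\ x\in Z\\ y\in\mathbb R^{n_2}\end{cases}$$

where $Z\subseteq\mathbb Z^n$, $n\ge 2$, is the set of integer points of a given rational polyhedron. As in [6, Section 3], we assume that the region $g(x,y)\le b$ is convex, although the functions $g_j$ need not be. We also assume that its projection $Q$ onto the $x$-space is closed, and that we know $x^0$ and $R\ge3$ with

$$B(x^0,1/R)\subseteq Q\subseteq B(x^0,R).\tag{1}$$

An *NLP call* at a point $\hat x\in\mathbb R^n$ returns an optimal solution of

$$(FP\text{-}NLP)\quad \min\{\|x-\hat x\|_2:\ g(x,y)\le b\}.$$

The experiments in [6] needed very few NLP calls, but the known general bounds are exponential. Outer approximation can take $2^n$ iterations on a ball [12], and every algorithm based on a separation oracle needs $\Omega(2^n)$ calls in the worst case [1,2]. Singly exponential algorithms are known when a solution lies in a shrunken copy of the region [8], and recently also without that assumption [23]. Average case results such as [7] draw the constraints at random, and so concern regions of a special shape.

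We allow any shape and randomize only the position. Suppose that an integer solution is a uniformly random point of the body obtained by shrinking $Q$ by the factor $1-\varepsilon$ about its centroid. If $Z\neq\mathbb Z^n$, suppose also that $Z$ is finite and that the solution is an independent uniform element of $Z$. We present an algorithm, the *sampling pump*, that then finds a feasible solution with probability $1-\delta$ using

$$\exp\big(O(\ell^7/\varepsilon^2)\big)\ \text{ NLP calls},\qquad \ell:=\log\frac{n\log R}{\varepsilon\delta}.\tag{2}$$

The bound does not depend on the number of continuous variables or constraints. The margin is relative to $Q$, which may be very thin and may contain only one integer point. To our knowledge, no subexponential bound was known in this setting. The MILPs that we solve have quasi-polynomial size for fixed $\varepsilon$, so (2) is not a bound on the running time. We make no claim about practical performance.

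Instead of an outer approximation, the MILP of the sampling pump contains a model of a random point of the region, given by a polynomial in Gaussian variables. It looks for one polynomial that accounts both for the continuous points seen so far and for some integer point. The uniform distribution on a convex body cannot be learned from quasi-polynomially many samples [11]. We use the margin to add a little noise, which removes this obstacle.

Several ingredients come from earlier work. The polynomial is obtained from the heat flow map of Kim and Milman [16] and from estimates of Klartag [17] and of Bizeul and Klartag [4]. First derivatives of related maps were bounded in [19], and moment tensors were bounded by repeated Poincaré inequalities in [18]. Low degree approximation is used for related learning problems in [5,10]. Prediction by a mixture of models is classical [22], and its implementation by sampling preimages of a circuit goes back to [13].

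Section 2 defines the random model and the algorithm. Section 3 constructs the polynomial, and Section 4 proves (2). Section 5 shows that $\exp(\Omega(\min\{1/\varepsilon,\sqrt n\}))$ NLP calls are necessary, and that exponentially many are necessary if planting is replaced by a uniform shift. Section 6 treats Minkowski's theorem, where no randomness is assumed of the instance.

## 2 Feasibility Pump When the Solution Is Planted at Random

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $G,G',G''$ for standard Gaussian vectors. The letters $c,C$ denote positive absolute constants. We use $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

**The planted model.** Let $\varepsilon,\delta\in(0,\frac12]$, and let $K\subset\mathbb R^n$ be any convex body with centroid $0$. Let $X$ be uniform in $(1-\varepsilon)K$. The instance has

$$Q=K+u,\qquad u=x^*-X,$$

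where one of the following holds.

* **(L)** $Z=\mathbb Z^n$, and $x^*$ is any integer vector, possibly depending on $X$.
* **(F)** $Z$ is finite, and $x^*$ is uniform in $Z$ and independent of $X$.

Case (F) includes binary variables with linear side constraints. The algorithm is given $Z,\varepsilon,\delta,R$ and any $x^0$ satisfying (1). It has access to $Q$ only through NLP calls.

An NLP call decides membership in $Q$. Hence a point whose law is within total variation $\tau$ of the uniform law on $Q$ costs $\mathrm{poly}(n,\log R,1/\tau)$ calls [15]. We describe the algorithm with exactly uniform points and account for the error at the end. Outside the MILPs we allow real arithmetic and Gaussian sampling.

**Parameters.** Choose $c_0$ small, then $C_1$ large, then $C_2$ large, and set

$$\sigma=c_0\varepsilon/\ell,\qquad m=\lceil C_2(n/(\sigma\delta))^4\rceil,\qquad D=\lceil C_2\ell^6/\varepsilon^2\rceil .$$

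Let $h$ and $\eta$ be the largest powers of two with $h\le\varepsilon/(16n^2R)$ and $\eta\le e^{-C_1\ell}$. Let $H$ be the smallest power of two with $H\ge3R$. Write $\lfloor\cdot\rfloor_h$ and $\lceil\cdot\rceil_h$ for componentwise rounding to multiples of $h$, and put $\Omega=h\mathbb Z^n\cap[-H,H)^n$. Define $[w]=\lfloor w\rfloor_h$ if this point lies in $\Omega$, and $[w]=0$ otherwise.

**The generator.** We use a Boolean circuit $\Gamma(\theta,\rho)$ with values in $\Omega$. The string $\theta$ lists the coefficients of a polynomial map $\Pi_\theta:\mathbb R^{2n}\to\mathbb R^n$ of degree at most $D$. The string $\rho$ supplies random bits.

With probability $\eta$, the circuit returns a uniform point of $\Omega$. Otherwise it generates an approximation $\tilde G$ of a standard Gaussian vector in $\mathbb R^{2n}$ and returns $[\Pi_\theta(\tilde G)]$. Numbers have $\mathrm{poly}(n,D,\log R)$ bits. There are at most $n(2n+1)^D$ coefficients, so the size of $\Gamma$ and the length $s$ of $\theta$ are $\exp(O(\ell^7/\varepsilon^2))$. The circuit does not depend on $K$.

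Let $q_\theta$ be the law of $\Gamma(\theta,\rho)$ for uniform $\rho$. Note that $q_\theta(w)\ge\eta/|\Omega|$ for all $w\in\Omega$.

**The sampling pump.** First draw $m$ uniform points of $Q$, and let $\hat u$ and $\hat\Sigma$ be their empirical mean and covariance. Let $\zeta^0,\zeta^1,\dots$ be independent with law $N(0,\sigma^2\hat\Sigma)$. Put

$$t=\lceil\hat u-\zeta^0\rceil_h,\qquad N=\lceil s/\delta^2\rceil.$$

For $i=0,\dots,N-1$, perform the following steps.

1. Let $\hat x^i$ be the $x$-part of a uniformly random solution $(x,\theta,\rho^0,\dots,\rho^i)$ of
$$(SP)^i\quad\begin{cases}\Gamma(\theta,\rho^j)=w^j& j=1,\dots,i\\ x=t+\Gamma(\theta,\rho^0)\\ x\in Z\\ \theta,\rho^0,\dots,\rho^i\ \text{binary}.\end{cases}$$
If there is no solution, go to Step 3.
2. Make an NLP call at $\hat x^i$. If its value is zero, return its solution and stop.
3. Draw a uniform point $\bar x^{i+1}$ of $Q$, and set $w^{i+1}=[(1-\varepsilon)(\bar x^{i+1}-\hat u)+\zeta^{i+1}]$.

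When the gates of $\Gamma$ are written as linear inequalities, $(SP)^i$ is an MILP. A uniformly random solution can be generated, with exponentially small failure probability, by a number of MILP solves that is polynomial in the size of $(SP)^i$ [3].

The sampling pump never returns an infeasible point. It does not certify infeasibility, but it can be run alongside the enhanced pump of [6], which does.

## 3 A Polynomial Model of a Convex Body

In this section $K$ is isotropic: a uniform point $Y$ of $K$ has mean $0$ and identity covariance. Let $\|\cdot\|_K$ be the gauge of $K$. By [14] and by [4, Corollary 1.7] together with [17, Theorem 1.2],

$$B(0,1)\subseteq K\subseteq B(0,n+1),\qquad \mathbb E\|G\|_K\le C\log n.\tag{3}$$

For $a\ge0$ and $w\in\mathbb R^n$, let $\nu_{a,w}$ be the probability measure on $K$ with density proportional to $\exp(a\langle w,y\rangle-a^2|y|^2/2)$. This is the law of $Y$ given $aY+G=w$, where $G$ is independent of $Y$. Let $v_a(w)$ be its mean, and let $\lambda_a(w)^2$ be the largest eigenvalue of its covariance matrix.

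We use two further known facts. First, by [17, Theorem 1.3], for $a>0$ and smooth $f$,

$$\operatorname{Var}_{\nu_{a,w}}f\le\frac{\lambda_a(w)}a\int|\nabla f|^2\,d\nu_{a,w},\qquad\lambda_a(w)\le\frac1a.\tag{4}$$

Second,

$$\mathbb P\big(\lambda_a(aY+G)>\sqrt2\big)\le Ce^{-c/a}\qquad\text{for }0<a\le c/\log n.\tag{5}$$

Indeed, [4, Proposition 2.3] and [17, Theorem 1.2] bound this probability by $Cn^{-c}$ whenever $a\le c/\log n$. Applying that bound to the product of $K$ with an isotropic cube, in total dimension $\lfloor e^{c/a}\rfloor$, gives (5).

For a smooth map $F:\mathbb R^n\to\mathbb R^n$, define

$$\|\nabla^jF(w)\|=\max_{|\xi|=1}\big|\nabla^j\langle\xi,F\rangle(w)\big| .$$

This is the operator norm of a linear map from $\mathbb R^n$ to $(\mathbb R^n)^{\otimes j}$.

**Lemma 1** *For all $a>0$, $w\in\mathbb R^n$ and $j\ge1$, we have $\|\nabla^jv_a(w)\|\le j!\,\lambda_a(w)$.*

*Proof:* Let $W$ have law $\nu_{a,w}$, and put $L^2=\lambda_a(w)/a$. By (4), $aL\le1$. Define the Appell polynomials

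$$U_j(y)=\nabla_z^j\,\frac{e^{\langle z,y\rangle}}{\mathbb Ee^{\langle z,W\rangle}}\Big|_{z=0}.$$

Then $U_0=1$ and $\mathbb EU_j(W)=0$ for $j\ge1$. For a symmetric tensor $T$ of order $j$, let $T_i$ be the slice obtained by fixing the first index to $i$. Differentiation in $y$ gives

$$\partial_i\langle T,U_j\rangle=j\langle T_i,U_{j-1}\rangle.$$

By (4) and induction on $j$,

$$\mathbb E\langle T,U_j(W)\rangle^2\le L^2j^2\sum_i\mathbb E\langle T_i,U_{j-1}(W)\rangle^2\le(L^jj!)^2|T|^2 .$$

Since $v_a(w+z)=\mathbb E[We^{a\langle z,W\rangle}]/\mathbb Ee^{a\langle z,W\rangle}$, every unit vector $\xi$ satisfies

$$\big\langle T,\nabla^j\langle\xi,v_a\rangle(w)\big\rangle=a^j\operatorname{Cov}\big(\langle\xi,W\rangle,\langle T,U_j(W)\rangle\big)\le a^jL^{j+1}j!\,|T|.$$

Finally, $a^jL^{j+1}=(aL)^{j-1}\lambda_a(w)\le\lambda_a(w)$. □

**Lemma 2** *Let $0<\alpha\le1$, and let $k\ge\log n$ be an integer. There are a map $\Phi:\mathbb R^n\to\mathbb R^n$ and a polynomial map $P$ of degree at most $Ck^4/\alpha^2$ such that $\Phi(G)$ has the law of $Y+\alpha G$ and*

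$$\mathbb E|P(G)-\Phi(G)|^2\le n\alpha^2e^{-2k}.$$

*Proof:* For $0\le a\le1/\alpha$, the field $v_a$ is smooth and bounded, and its derivatives in $w$ are bounded. Let $F_a$ be its flow:

$$F_a(w)=w+\int_0^av_r(F_r(w))\,dr.\tag{6}$$

For a test function $f$, we have $\frac d{da}\mathbb Ef(aY+G)=\mathbb E\langle\nabla f,v_a\rangle(aY+G)$. So the laws of $aY+G$ solve the continuity equation of $v_a$. The solution is unique for a bounded Lipschitz field, and therefore $F_a(G)$ has the law of $aY+G$. Put $F=F_{1/\alpha}$ and $\Phi=\alpha F$.

We first bound the derivatives of $F$ at a fixed point $w$. Write $\lambda(a)=\lambda_a(F_a(w))$ and

$$I(w)=\int_0^{1/\alpha}\lambda(a)\,da,\qquad z=\tfrac14e^{-I(w)},\qquad \varphi(a)=\sum_{j=1}^k\|\nabla^jF_a(w)\|\frac{z^j}{j!}.$$

The operator norm of a tensor product of linear maps is the product of their norms. Hence Faà di Bruno's formula and Lemma 1 give

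$$\|\nabla^j(v_a\circ F_a)(w)\|\le\lambda(a)\sum_\pi|\pi|!\prod_{J\in\pi}\|\nabla^{|J|}F_a(w)\|,$$

where $\pi$ ranges over the partitions of $\{1,\dots,j\}$. Multiply by $z^j/j!$, sum over $j\le k$, and use (6). The result is

$$\varphi(a)\le\psi(a):=z+\int_0^a\lambda(r)\sum_{j=1}^k\varphi(r)^j\,dr .$$

As long as $\psi<1$, we have $\psi'\le\lambda\psi/(1-\psi)$, that is, $(\log\psi-\psi)'\le\lambda$. Thus $\psi e^{-\psi}\le ze^{I(w)}=\frac14$. Since $\frac12e^{-1/2}>\frac14$, the function $\psi$ never reaches $\frac12$. In particular,

$$\|\nabla^kF(w)\|\le k!\,\big(4e^{I(w)}\big)^k.\tag{7}$$

Next take $w=G$. Let $a_0=c_1/k$ for a sufficiently small constant $c_1$, and let

$$E=\int_0^{a_0}\mathbf 1\{\lambda(a)>\sqrt2\}\,\frac{da}a .$$

By (4), $I(G)\le\sqrt2a_0+E+\log(1/(\alpha a_0))$. If $E>j+1$ for an integer $j\ge0$, then the part of this integral over $(0,a_0e^{-j})$ exceeds $1$. Markov's inequality and (5) give

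$$\mathbb P(E>j+1)\le\int_0^{a_0e^{-j}}Ce^{-c/a}\,\frac{da}a\le\exp(-4ke^j)\le e^{-4k(j+1)} .$$

It follows that $\mathbb Ee^{2kE}\le e^{2k}+\sum_{j\ge0}e^{-2kj}\le e^{3k}$. Together with (7), this yields

$$\mathbb E\|\nabla^kF(G)\|^2\le(Ck^2/\alpha)^{2k}.$$

Finally, let $f$ be a coordinate of $F$, and let $f_j$ be the part of degree $j$ in its Hermite expansion. Then

$$\mathbb E|\nabla^kf(G)|^2=\sum_jj(j-1)\cdots(j-k+1)\,\mathbb Ef_j(G)^2 .$$

Truncation at degree $D'>k$ therefore has mean square error at most $(Ck^2/\alpha)^{2k}/(D'-k)^k$. This is at most $e^{-2k}$ for some $D'=O(k^4/\alpha^2)$. Let $P$ be $\alpha$ times the truncation of $F$. □

## 4 Convergence

We return to the planted model. Let $\Sigma$ be the covariance matrix of a uniform point of $K$, and put $d=\hat u-u$. From (1) and (3),

$$\Sigma^{1/2}\succeq I/(2nR),\qquad\|x\|_K\le|\Sigma^{-1/2}x|,\qquad K\subseteq B(0,2R).\tag{8}$$

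In particular, the error made by rounding to $h\mathbb Z^n$ has gauge at most $\varepsilon/8$.

The pair $(d,\hat\Sigma)$ is independent of $(x^*,X)$. In isotropic coordinates, the empirical mean has mean square error $n/m$. By (3), the empirical second moment matrix has mean square error at most $(n+1)^4/m$. So with probability at least $1-\delta$,

$$\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad|\Sigma^{-1/2}d|\le\sigma\delta.\tag{9}$$

Fix $(d,\hat\Sigma)$ satisfying (9). By (3) and Jensen's inequality, $\mathbb E\|\zeta^j\|_K\le C\sigma\log n$. By (8), $\|\zeta^j\|_K$ is a $\sqrt2\sigma$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the choice of $\sigma$ give

$$\mathbb P(\|\zeta^j\|_K>\varepsilon/4)=\mathbb P(\|-\zeta^j\|_K>\varepsilon/4)\le\delta.\tag{10}$$

The points $w^1,w^2,\dots$ are independent of one another and of $(x^*,X,\zeta^0)$. Their common law $p$ is the law of $[W]$, where

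$$W=X'-(1-\varepsilon)d+\zeta,$$

$X'$ is uniform in $(1-\varepsilon)K$, and $\zeta$ is an independent copy of $\zeta^0$. If $\|\zeta\|_K\le\varepsilon/4$, then $|W|<3R$, and so $[W]=\lfloor W\rfloor_h$.

**Lemma 3** *If (9) holds, there is a string $\theta^*$ with $\mathrm{KL}(p\,\|\,q_{\theta^*})\le\delta^2$.*

*Proof:* Put $A=(1-\varepsilon)\Sigma^{1/2}$ and $A'=(\sigma^2\hat\Sigma-\sigma^2A^2/4)^{1/2}$. By (9), $A'^2\succeq\sigma^2\Sigma/4$. Apply Lemma 2 to $\Sigma^{-1/2}K$ with $\alpha=\sigma/2$ and $k=\lceil\log(n/\eta)\rceil=O(\ell)$. Then $W$ has the law of

$$A\Phi(G')-(1-\varepsilon)d+A'G'',$$

with $G',G''$ independent. Let $\Pi(G',G'')$ be the same expression with $P$ in place of $\Phi$. It is a polynomial map of degree at most $D$.

Two Gaussian laws with covariance $A'^2$ whose means differ by $z$ are at total variation distance at most $|A'^{-1}z|/2$. Condition on $G'$ and use $\|A'^{-1}A\|\le2/\sigma$. This shows that the laws of $W$ and $\Pi(G',G'')$ are at distance at most $\sqrt n\,e^{-k}\le\eta$.

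We now pass to finite precision. We have $\mathbb E|\Pi|^2\le\mathrm{poly}(n)R^2$, so expansion in Hermite polynomials bounds the coefficients of $\Pi$ by $R(nD)^{O(D)}$. By (8), the term $A'G''$ gives each coordinate of $\Pi$ a density bounded by $4nR/\sigma$. A perturbation of size $\tau$ therefore changes $[\Pi]$ with probability $O(n^2RH\tau/(\sigma h))$. Hence $\mathrm{poly}(n,D,\log R)$ bits, for the coefficients and for the Gaussian inputs, keep the probability of a change below $\eta$.

Let $\theta^*$ encode the rounded coefficients. Allowing also for the uniform branch of $\Gamma$, we get $\mathrm{TV}(p,q_{\theta^*})\le3\eta$.

For numbers $1\ge p_0>q_0>0$, we have $p_0\log(p_0/q_0)\le(p_0-q_0)(1+\log(1/q_0))$. Since $q_{\theta^*}\ge\eta/|\Omega|$,

$$\mathrm{KL}(p\,\|\,q_{\theta^*})\le3\eta\big(1+\log(|\Omega|/\eta)\big).$$

This is at most $\delta^2$ for large $C_1$, because $\log|\Omega|\le e^{O(\ell)}$. □

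**Theorem 1** *Let $K$ be any convex body with centroid $0$, and consider the planted model (L) or (F) with margin $\varepsilon$, under assumption (1). With probability at least $1-\delta$, the sampling pump, run with a sufficiently small constant multiple of $\delta$, returns a feasible solution of MINLP. It makes $\exp(O(\ell^7/\varepsilon^2))$ NLP calls. The number and size of the MILPs it solves are polynomial in this quantity and in the encoding lengths of $x^0$ and of the polyhedron defining $Z$.*

*Proof:* It suffices to bound the failure probability by $O(\delta)$. Fix $(d,\hat\Sigma)$ satisfying (9), and imagine that all $N$ iterations are performed. We show that, for a uniformly random index $i$, the point $\hat x^i$ belongs to $Q$ with probability $1-O(\delta)$.

Define a probability distribution on $\Omega$ by

$$\hat q_i(w)=\frac{\sum_\theta q_\theta(w)\prod_{j\le i}q_\theta(w^j)}{\sum_\theta\prod_{j\le i}q_\theta(w^j)} .$$

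Counting the solutions of $(SP)^i$ shows that $\hat w^i:=\hat x^i-t$ is drawn from $\hat q_i$ conditioned on $t+w\in Z$.

The product of the $\hat q_i(w^{i+1})$ telescopes:

$$\prod_{i<N}\hat q_i(w^{i+1})=2^{-s}\sum_\theta\prod_{j\le N}q_\theta(w^j)\ge2^{-s}\prod_{j\le N}q_{\theta^*}(w^j).$$

Take logarithms and expectations. By Lemma 3, $\sum_{i<N}\mathbb E\,\mathrm{KL}(p\,\|\,\hat q_i)\le s+N\delta^2\le2N\delta^2$. Pinsker's and Jensen's inequalities then give

$$\frac1N\sum_{i<N}\mathbb E\,\mathrm{TV}(p,\hat q_i)\le\delta.\tag{11}$$

Now consider the planted solution. Since $x^*\in h\mathbb Z^n$,

$$w^*:=x^*-t=\lfloor X-d+\zeta^0\rfloor_h .$$

Let $p^*$ be the law of $w^*$. The vector $X-d+\zeta^0$ has the law of $W-\varepsilon d$. By (9) and the Gaussian bound used in Lemma 3, this translation changes the law by at most $\delta$. By (10), replacing $\lfloor\cdot\rfloor_h$ with $[\cdot]$ changes it by at most $\delta$ more. Thus $\mathrm{TV}(p^*,p)\le2\delta$.

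Fix $i$ and $w^1,\dots,w^i$. We claim that $\hat w^i$ is obtained from $w^*$ by a Markov kernel that preserves $\hat q_i$. The kernel outputs a failure symbol if $(SP)^i$ has no solution.

In case (L), the condition $t+w\in Z$ says that $w\in w^*+\mathbb Z^n$. The kernel resamples from $\hat q_i$ within the class of $w^*$ modulo $\mathbb Z^n$, and this preserves $\hat q_i$.

In case (F), $x^*$ is independent of $w^*$. The kernel draws $x^*$ uniformly from $Z$, forms $t=x^*-w^*$, and samples with probabilities proportional to $\hat q_i(w)\mathbf 1\{t+w\in Z\}$. If $w^*$ had law $\hat q_i$, this would be exactly the conditional law of $w^*$ given $t$. The claim follows.

A Markov kernel does not increase total variation distance. So the law of $\hat w^i$ is within $\mathrm{TV}(p^*,\hat q_i)$ of $\hat q_i$, and hence within $2\delta+2\,\mathrm{TV}(p,\hat q_i)$ of $p$. By (11), for uniformly random $i$ it is within $4\delta$ of $p$.

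We have $W+d=X'+\varepsilon d+\zeta$ and $\|d\|_K\le\frac14$. By (10), a point $w$ with law $p$ satisfies, with probability at least $1-\delta$,

$$\|w+d\|_K\le(1-\varepsilon)+\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon8=1-\frac{3\varepsilon}8 .$$

So $\hat w^i$ satisfies the same inequality with probability at least $1-5\delta$. Also, by (10), $\|t-\hat u\|_K\le3\varepsilon/8$ with probability at least $1-\delta$. When both events occur,

$$\|\hat x^i-u\|_K\le\|\hat w^i+d\|_K+\|t-\hat u\|_K\le1 .$$

Then $\hat x^i\in Q\cap Z$, and Step 2 returns a feasible solution.

The algorithm uses $m+N$ uniform points of $Q$. Generating each within total variation $\delta/(m+N)$ adds at most $\delta$ to the failure probability. The failure probability of the sampler in Step 1 can likewise be kept below $\delta$ in total. The stated counts follow from the values of $m$, $N$ and $s$. □

Theorem 1 also gives information about instances in which nothing is planted. Let $\mathcal N(u)$ be the number of integer points in $(1-\varepsilon)K+u$. Its mean over $u\in[0,1)^n$ is $V=\operatorname{vol}((1-\varepsilon)K)$.

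**Corollary 1** *Let $Z=\mathbb Z^n$ and $Q=K+u$ with $u$ uniform in $[0,1)^n$, and assume (1). For every $\gamma>0$, the probability that $\mathcal N(u)\ge\gamma V$ and the algorithm of Theorem 1 fails is at most $\delta/\gamma$. In particular, the probability that $(1-\varepsilon)K+u$ contains an integer point and the algorithm fails is at most $\delta V$.*

*Proof:* In model (L) with $x^*=\lceil X\rceil$, the shift $u$ has density $\mathcal N(u)/V$ on $[0,1)^n$. Theorem 1 therefore says that $\mathbb E[\mathcal N(u)\mathbf 1\{\text{failure}\}]\le\delta V$ for uniform $u$. □

## 5 Lower Bounds

The bounds in this section hold for every randomized algorithm that accesses $Q$ only through NLP calls, with no limit on its other computations. The instances have $Z=\mathbb Z^n$, $K=-K$ and no continuous variables, and the algorithm is given $x^0=u$. One may take $g(x)=\operatorname{dist}(x,Q)^2$, whose value and gradient at a point are determined by one NLP call.

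We first show that a margin is necessary. The random body in the proof is of the type introduced by Nazarov [20].

**Theorem 2** *Let $n$ be large and $0<\varepsilon\le c$. There is a distribution over convex bodies $K$, with $\log R=O(n^2)$, for which the following holds in model (L) with $x^*=\lceil X\rceil$. Every algorithm making at most $\exp(c\min\{1/\varepsilon,\sqrt n\})$ NLP calls finds a feasible solution with probability at most $1/10$.*

*Proof:* It is enough to prove the bound $e^{c\sqrt n}$ when $\varepsilon\le c_2/\sqrt n$, for a small constant $c_2$. For larger $\varepsilon$, use that construction in dimension $\lfloor(c_2/\varepsilon)^2\rfloor$ and take its product with intervals.

We work with a general lattice $\mathcal L$ and change coordinates at the end. We use only that an NLP call minimizes a strictly convex function over the region.

*The instances.* Let $B$ be the unit ball and let $\tau=n^{1/4}$. Say that a vector $a$ *cuts* $y$ if $|\langle a,y\rangle|>\tau$. Let $\mathcal A$ be a Poisson process whose intensity is $M$ times the standard Gaussian measure, where

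$$M=\sqrt n\,/\,\mathbb P(|G_1|>\tau)\le Cn^{3/4}e^{\sqrt n/2}.$$

Let $K=K(\mathcal A)$ be the set of points of $B$ cut by no member of $\mathcal A$.

Let $\mu(y)$ be the expected number of members that cut $y$, and $\mu(y,y')$ the expected number that cut both $y$ and $y'$. For $y\in B$, we have $\mathbb P(y\in K)=e^{-\mu(y)}$ and $\mu(y)\le\sqrt n$. Hence

$$v:=\mathbb E\operatorname{vol}K\ge e^{-\sqrt n}\operatorname{vol}B.$$

On the shell $S=\{y:1-3/\sqrt n\le|y|\le1\}$, Gaussian tail estimates give $\mu(y)\ge\kappa\sqrt n$ for a constant $\kappa\in(0,1)$. Also $\operatorname{vol}(B\setminus S)\le e^{-2\sqrt n}v$.

If the angle between $y,y'\in B$ has cosine in $[-\frac12,\frac12]$, then

$$\mu(y,y')\le4Me^{-2\tau^2/3}\le e^{-\sqrt n/7}.$$

The remaining pairs form a fraction at most $2e^{-n/8}$ of $B\times B$. Since $\mathbb P(y,y'\in K)=e^{-\mu(y)-\mu(y')+\mu(y,y')}$, we obtain

$$\mathbb E(\operatorname{vol}K)^2\le4v^2,\qquad\iint_{B\times B}e^{-\mu(y)-\mu(y')}\mu(y,y')\,dy\,dy'\le2v^2e^{-\sqrt n/7}.\tag{12}$$

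Put $\beta=e^{-\kappa\sqrt n/2}$. Independently of $\mathcal A$, let $\mathcal L$ be a Haar random lattice of determinant $v/\beta$, and let $u$ be uniform modulo $\mathcal L$. Put $\mathcal Y=\mathcal L-u$. By Siegel's theorem [21], the points of $\mathcal Y$ have intensity $\beta/v$, and its ordered pairs of distinct points have intensity $(\beta/v)^2$. The algorithm knows $\mathcal L$ and $u$, and it succeeds if it outputs a point of $\mathcal Y\cap K$.

Let $\mathcal N=|\mathcal Y\cap(1-\varepsilon)K|$. The hard distribution is obtained by weighting this experiment by $\mathcal N/\mathbb E\mathcal N$, where $\mathbb E\mathcal N=(1-\varepsilon)^n\beta$. Conditionally on $K$ and $\mathcal L$, this is the planted model.

Let $\mathcal N'=|\mathcal Y\cap K|$. Then

$$\mathcal N\,\mathbf 1\{\text{success}\}\le\mathbf 1\{\text{success}\}+\mathcal N'(\mathcal N'-1).$$

By (12), the success probability under the hard distribution is at most

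$$(1-\varepsilon)^{-n}\big(\mathbb P(\text{success})/\beta+4\beta\big),\tag{13}$$

where $\mathbb P$ refers to the unweighted experiment.

*The unweighted experiment.* Suppose that the algorithm makes at most $T\ge1$ calls, and fix its coins. By the optimality conditions and Carathéodory's theorem, each answer is determined by $B$ and at most $n$ members of $\mathcal A$. Let $\mathcal A'$ collect these members over the whole run, so that $|\mathcal A'|\le nT$.

For $y\in\mathcal Y\cap S$, let $\mathcal A_y$ be the set of members that cut $y$. A Poisson process is independent on disjoint sets. Hence, given $\mathcal L$ and $u$,

$$\mathbb P(y\text{ is output and }y\in K)=e^{-\mu(y)}\,\mathbb P\big(\text{the run on }K(\mathcal A\setminus\mathcal A_y)\text{ outputs }y\big).$$

That run agrees with the run on $K(\mathcal A)$ unless a member of $\mathcal A'$ cuts $y$. Let $\omega_a$ be the sum of $e^{-\mu(y)}$ over the points $y\in\mathcal Y\cap S$ cut by $a$. Sum over $y$, and bound the contribution of $B\setminus S$ by its expected number of points. This gives

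$$\mathbb P(\text{success})\le e^{-2\sqrt n}\beta+e^{-\kappa\sqrt n}+nT\,\mathbb E\max_{a\in\mathcal A}\omega_a .$$

Recall that $e^{-\kappa\sqrt n}=\beta^2$. Separating the terms with $y=y'$ and using (12),

$$\Big(\mathbb E\max_{a\in\mathcal A}\omega_a\Big)^2\le\mathbb E\sum_{a\in\mathcal A}\omega_a^2=\mathbb E\!\!\sum_{y,y'\in\mathcal Y\cap S}\!\!e^{-\mu(y)-\mu(y')}\mu(y,y')\le\sqrt n\,\beta^3+2\beta^2e^{-\sqrt n/7}.$$

So (13) is at most $(1-\varepsilon)^{-n}\,Te^{-c_3\sqrt n}$ for a constant $c_3>0$. This is below $1/20$ when $\varepsilon\le c_2/\sqrt n$ and $T\le e^{c\sqrt n}$, for small $c_2$ and $c$.

*The value of $R$.* Under the hard distribution, $\mathcal L$ is still Haar distributed, and the density of $\mathcal A$ is multiplied by $\operatorname{vol}K/v\le e^{\sqrt n}$. Except with probability $e^{-\Omega(n)}$, all members of $\mathcal A$ have length at most $2\sqrt n$ and, by Siegel's theorem, all nonzero vectors of $\mathcal L$ have length at least $\frac12$.

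On this event, $K\supseteq\frac12n^{-1/4}B$. By Minkowski's second theorem, $\mathcal L$ has a basis of vectors of length $2^{O(n)}$. Since $\det\mathcal L\ge n^{-O(n)}$, the coordinates of this basis give $\log R=O(n^2)$. Conditioning on the event preserves the planted model and at most doubles the success probability. □

Suppose that $\delta$ is a constant and that $\log R$ may be polynomial in $n$. By Theorems 1 and 2, the planted problem can then be solved with quasi-polynomially many NLP calls if and only if $1/\varepsilon\le(\log n)^{O(1)}$. We do not know whether polynomially many calls suffice for fixed $\varepsilon$.

Next we show that a constant margin and a uniform shift are not enough. In particular, the condition $\mathcal N(u)\ge\gamma V$ in Corollary 1 cannot be weakened to $\mathcal N(u)\ge1$ without a dependence on $V$.

**Theorem 3** *For every large even $n$, there is a distribution over convex bodies $K$, with $R=O(\sqrt n)$, such that every translate of $\frac{10}{11}K$ contains an integer point and the following holds. If $u$ is uniform in $[0,1)^n$, every algorithm making at most $e^{cn}$ NLP calls finds an integer point of $K+u$ with probability at most $e^{-cn}$.*

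*Proof:* After a similarity transformation, the lattice is $\mathcal D^{n/2}$, where $\mathcal D=\{(i,j)\in\mathbb Z^2:i+j\text{ even}\}$. Each of the rectangles $[-1,1]\times[-\frac12,\frac12]$ and $[-\frac12,\frac12]\times[-1,1]$ tiles the plane by $\mathcal D$.

Let $\mathcal T$ be a product of $n/2$ such rectangles, chosen independently and uniformly. Put $r=0.004$ and

$$K_0=[-\tfrac34,\tfrac34]^n+B(0,r\sqrt n),\qquad K=1.1\operatorname{conv}(K_0\cup\mathcal T).$$

Every translate of $\frac{10}{11}K\supseteq\mathcal T$ contains a lattice point.

For a fixed $a\neq0$,

$$\max_{x\in\mathcal T}\langle a,x\rangle=\tfrac34\|a\|_1+\tfrac14\sum_j\pm\big(|a_{2j-1}|-|a_{2j}|\big),$$

with independent uniform signs. By Hoeffding's inequality, this exceeds $\max_{x\in K_0}\langle a,x\rangle=\frac34\|a\|_1+r\sqrt n\,|a|$ with probability at most $e^{-8r^2n}$. Consequently, a fixed point has the same projection onto $K+u$ as onto $1.1K_0+u$, except with that probability.

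Run an algorithm with $T$ calls on $1.1K_0+u$, and add one call at its output. These calls are independent of $\mathcal T$. Except with probability $(T+1)e^{-8r^2n}$, the run on $K+u$ is identical. In that case its output belongs to $K+u$ only if it belongs to $1.1K_0+u$.

It remains to show that $1.1K_0+u$ is unlikely to contain a lattice point. Each two-dimensional block of $u$ is uniform modulo $\mathcal D$. With probability $0.02$, it is within $\ell_\infty$-distance $0.1$ of $\mathbb Z^2\setminus\mathcal D$, and hence at $\ell_\infty$-distance at least $0.9$ from $\mathcal D$. With probability $1-e^{-\Omega(n)}$, at least $n/200$ blocks have this property. Every lattice point is then at Euclidean distance at least

$$0.075\sqrt{n/200}>1.1\,r\sqrt n$$

from $[-0.825,0.825]^n+u$, and so lies outside $1.1K_0+u$. □

## 6 Application to Minkowski's Theorem

Minkowski's theorem guarantees a nonzero integer point in every symmetric convex body of volume greater than $2^n$. Here the algorithm can do the planting itself. With a margin in the volume, we obtain a bound that holds for every instance.

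**Theorem 4** *Let $0<\varepsilon\le\frac12$ and $R\ge3$. Let $K=-K$ be a convex body with $B(0,1/R)\subseteq K\subseteq B(0,R)$ and*

$$\operatorname{vol}K\ge2^{n+1}(1-\varepsilon)^{-n}.$$

*A randomized algorithm finds a nonzero integer point of $K$ using an expected number $\exp\big(O(\varepsilon^{-2}\log^7(n\log R/\varepsilon))\big)$ of membership tests.*

*Proof:* Draw $X$ uniformly from $(1-\varepsilon)K/2$, a body of volume $V\ge2$. Put $x^*=\lceil X\rceil$ and $u=x^*-X$. Apply Theorem 1 to $Q=K/2+u$, with $x^0=u$, with $2R$ in place of $R$, and with $\delta=\frac14$. The sampling pump uses its NLP calls only as membership tests.

With probability at least $\frac34$, it returns an integer point $\hat x\in Q$. In that case

$$\hat x-x^*=(\hat x-u)-X\in K/2+K/2=K .$$

Given $u$, the point $x^*$ is uniform among the $\mathcal N(u)$ integer points of $(1-\varepsilon)K/2+u$, and the run of the pump is independent of $x^*$. Since $u$ has density $\mathcal N(u)/V$,

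$$\mathbb P(\hat x=x^*)\le\mathbb E\,\frac1{\mathcal N(u)}\le\frac1V\le\frac12 .$$

Thus $\hat x-x^*$ is a nonzero integer point of $K$ with probability at least $\frac14$. If $X$ is sampled only to within total variation $\frac1{20}$, the probability is at least $\frac15$. Success can be checked, so we repeat until it occurs. □
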